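# Covering Satisfiability Preserving Assignments by Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura and Makino approximated the satisfiable, autark and fixable partial assignments of a CNF from inside by convex cones, and showed that for a monotone CNF one cone captures all satisfiable assignments and one captures all autark assignments. In this paper, we ask how many cones are needed for a $k$-CNF with $n$ variables. We show that, for every $k\ge2$, the number of cones of satisfiable assignments needed to capture all solutions is $\Theta(2^{n-n/k})$ in the worst case, with absolute constants. For $k\ge 3$, the proof strengthens the analysis of the algorithm of Paturi, Pudlák and Zane, and shows that every $k$-CNF is a disjunction of $O(2^{n-n/k})$ unate $k$-CNFs. Partial assignments behave differently. For $k\to\infty$ and $n\ge k^3$, the number of cones needed to capture all satisfiable, all autark or all fixable assignments is $2^{\,n-n/(k(\log k)^{1+o(1)})}$ in the worst case.

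## 1 Introduction

A basic way to simplify an instance of the Boolean satisfiability problem (SAT) is to substitute a partial assignment that does not change its satisfiability. The best known examples are the autark assignments of Monien and Speckenmeyer [12]. Since they are hard to find, Kullmann [8, 9] regarded the sign pattern of a real vector as a partial assignment, and studied the autark assignments obtained from a system of homogeneous linear inequalities. Kimura and Makino [6, 7] extended this approach to arbitrary polyhedral cones and to other satisfiability preserving assignments, and investigated which cones are maximal.

Two facts are known about how much such cones can capture. Each satisfiable or autark assignment is captured by some cone [9]. For a monotone CNF, a single cone captures all assignments of either kind [6, Theorem 6]. This raises the following question, which does not seem to have been considered.

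*How many cones are needed to capture all solutions, or all satisfiable, autark or fixable assignments, of a CNF with at most $k$ literals per clause?*

The sets of full assignments captured by *one* open convex set are the realizable lopsided sets of Lawrence [10]. They include convex geometries and median systems [3]. For *many* cones, a first bound for solutions comes from disjunctive normal forms, since each term gives a cone. Håstad's switching lemma [4] yields $2^{n-\Omega(n/k)}$ terms [11], with a constant smaller than 1 in the exponent. This does not cover partial assignments, since an implicant need not extend any term of a given disjunctive normal form.

The exponent $n-n/k$ appears in the work of Paturi, Pudlák and Zane [14]. They showed that a $k$-CNF has at most $2^{n-n/k}$ *isolated* solutions, and that their randomized algorithm (PPZ, in short) finds *some* solution of a satisfiable $k$-CNF with probability at least $2^{-n+n/k}$. Austrin et al. [2] showed that, at the cost of a factor $2n$ in this probability, PPZ finds a solution that is approximately farthest from any given point.

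**The results in this paper**

For $k$-CNFs with $n$ variables, we show the following statements.

(1) For $k\ge2$, all solutions are captured by $O(2^{n-n/k})$ cones of satisfiable assignments. This is optimal up to an absolute constant. For $k=2$, the worst case is exactly $2^{\lfloor n/2\rfloor}$.

(2) For $k\ge3$ and *every* solution $a$, PPZ outputs, with probability at least $2^{-n+n/k}$, a solution $\sigma$ such that the whole subcube spanned by $a$ and $\sigma$ consists of solutions.

(3) For $k\ge3$, all satisfiable (resp., autark, fixable) assignments are captured by $O(n\,2^{n-n/(10k\log k)})$ cones of such assignments.

(4) For every $\eta>0$, all sufficiently large $k$ and all $n\ge k^3$, some $k$-CNF requires at least $2^{\,n-n/(k(\log k)^{1-\eta})}$ cones in each case of (3).

Thus the saving $n/k$ in the exponent is exact for solutions, whereas it drops by a factor $(\log k)^{1+o(1)}$ for partial assignments. The lower bounds hold for arbitrary convex sets. For $k\ge3$, the upper bounds use only matrices with entries $0,\pm1,\pm k$.

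## 2 Satisfiability preserving assignments and their covering numbers

In this section, we fix the notation, mostly following [6], and introduce the cones used for the upper bounds. We write $\log$ for the binary logarithm.

Let $\varphi$ be a CNF on variables $x_1,\dots,x_n$, which we identify with $[n]=\{1,\dots,n\}$. Clauses are nonempty and contain each variable at most once. A *$k$-CNF* has at most $k$ literals in each clause, and a CNF is *unate* if no variable occurs with both signs. Let $S(\varphi)\subseteq\{0,1\}^n$ be the set of solutions. A partial assignment $A\in\{0,1,*\}^n$ is called

- *satisfiable* if all its completions are solutions, i.e., it satisfies every clause;
- *autark* if it satisfies every clause that contains an assigned variable;
- *fixable* if overwriting any solution with the values assigned by $A$ gives a solution.

We denote the corresponding sets by $P_{\rm sat}(\varphi)\subseteq P_{\rm autark}(\varphi)\subseteq P_{\rm fix}(\varphi)$. A CNF is *prime* if no literal can be deleted without changing the solution set. Prime CNFs satisfy $P_{\rm autark}=P_{\rm fix}$ [6, Theorem 3].

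For $y\in\mathbb R^n$, let $A(y)_j$ be $1$, $0$ or $*$ according as $y_j>0$, $y_j<0$ or $y_j=0$. Let $R(P)=\{y\mid A(y)\in P\}$. A set $K\subseteq\mathbb R^n$ *captures* $A$ if $A=A(y)$ for some $y\in K$.

**Definition 1.** *Let $\kappa_{\rm sat}(\varphi)$ be the minimum number of convex subsets of $R(P_{\rm sat}(\varphi))$ that together capture all of $P_{\rm sat}(\varphi)$. Define $\kappa_{\rm autark}(\varphi)$ and $\kappa_{\rm fix}(\varphi)$ in the same way. Let $\kappa_{\rm sol}(\varphi)$ be the minimum number of convex subsets of $R(P_{\rm sat}(\varphi))$ that together capture all of $S(\varphi)$.*

We note that $\kappa_{\rm sol}$, $\kappa_{\rm sat}$ and $\kappa_{\rm fix}$ depend only on the solution set. Our bounds on them therefore also apply to 0-1 integer linear systems with at most $k$ variables per inequality.

**Example 1.** Split the variables into $\lceil n/k\rceil$ nonempty groups of size at most $k$, and let $\varphi$ require each group to have even parity. Then $P_{\rm sat}(\varphi)=S(\varphi)$. A convex set capturing two solutions contains a vector with a zero coordinate, and such a vector is not in $R(P_{\rm sat}(\varphi))$. Hence $\kappa_{\rm sol}(\varphi)=2^{n-\lceil n/k\rceil}$.

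Let $M_\varphi$ be the clause-variable matrix, with entry $1$ for a positive literal, $-1$ for a negative literal, and $0$ otherwise. Put $K_\ge(M)=\{y\mid My\ge0\}$, and let $K_\gg(M)$ be the set on which all these inequalities are strict. If $M$ has the sign pattern of $M_\varphi$, then by [9] and [6, Proposition 3],
$$K_\gg(M)\subseteq R(P_{\rm sat}(\varphi)),\qquad K_\ge(M)\subseteq R(P_{\rm autark}(\varphi)).$$

**Definition 2.** *Let $\varphi$ be a $k$-CNF and $\sigma\in\{0,1\}^n$. Let $M^\sigma$ be obtained from $M_\varphi$ by multiplying by $k$ the entries of the literals true under $\sigma$. We say that $\sigma$* supports *a partial assignment $A$ if every clause containing a variable assigned by $A$ has a literal true under both $A$ and $\sigma$.*

In particular, $\sigma$ supports a full assignment $a$ if and only if the subcube spanned by $\sigma$ and $a$ lies in $S(\varphi)$.

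**Lemma 1.** *If $\sigma$ supports $A$, then $K_\ge(M^\sigma)$ captures $A$. If $A$ is in addition satisfiable, then $K_\gg(M^\sigma)$ captures $A$.*

*Proof.* Take $y$ with $A(y)=A$, where an assigned variable has $|y_j|=1$ if $A_j=\sigma_j$, and $|y_j|=1/k$ otherwise. In the row of a clause containing an assigned variable, one literal contributes $k$ and each other literal contributes at least $-1$. Thus the row is positive at $y$. All other rows vanish at $y$. □

## 3 Covering the solutions

In this section, we show that Example 1 is the worst case up to a constant factor.

The algorithm PPZ [14] gives each variable an independent uniform *time* in $[0,1]$, and processes the variables in increasing order of time. Suppose that some clause contains the current variable and all its other literals are already false. Then the variable is set so as to satisfy the first such clause. If there is no such clause, it is set uniformly at random. Let $p(\sigma)$ be the probability that the output is $\sigma$.

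**Theorem 1.** *Let $\varphi$ be a $k$-CNF with $k\ge3$. For every $a\in S(\varphi)$, the output of PPZ supports $a$ with probability at least $2^{-n+n/k}$.*

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Every $k$-CNF $\varphi$ with $k\ge3$ has a set of at most $c_02^{n-n/k}$ solutions such that each solution is supported by one of them. In particular, $\kappa_{\rm sol}(\varphi)\le c_02^{n-n/k}$.*

Example 1 attains equality in Theorem 1 when $k$ divides $n$. Deleting from $\varphi$ all literals false under a solution $\sigma$ gives a unate $k$-CNF, whose solutions are exactly the full assignments supported by $\sigma$. Thus we have the following corollary.

**Corollary 1.** *For $k\ge3$, every $k$-CNF is equivalent to a disjunction of at most $c_02^{n-n/k}$ unate $k$-CNFs.*

This is also optimal up to a constant by Example 1, since the solution set of a unate CNF is connected in the hypercube.

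Before proving the theorems, we describe the idea. We move from $a$ to a random solution that supports it. A variable that can still be flipped contributes entropy to this choice. A variable that cannot be flipped is forced by PPZ with probability at least $1/k$, unless the clause responsible has been spoiled by another flip. We compensate for spoiled clauses by pretending that flippable variables are processed early. Changing the distribution of the order only in the analysis is a known device; see Scheder and Steinberger [16] and Scheder [15]. Our choice of a first clause is modelled on proofs of the switching lemma.

For $k\ge3$, define
$$\tau=\frac1{k+2},\qquad \mu=\tau-\frac{(k-2)\tau^2}{2}=\frac{k+6}{2(k+2)^2},\qquad \lambda=\frac{\mu}{1.001},\qquad \varepsilon=\frac{\ln2}{1000k},$$
$$\delta=(1+\lambda)\ln(1+\lambda)+\lambda\ln\frac1\lambda+\ln(1-\tau)-1.001(1+\lambda)\frac{\ln 2}{k},$$
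and, for integers $0\le b\le k-1$,
$$\pi_b=\int_0^1t^{k-1-b}\min\Big\{1,\frac t{1-\tau}\Big\}^b\,dt .$$

**Lemma 2.** *For $k\ge3$, we have*

(i) $\delta\ge(\ln k)/(50k)$,

(ii) $k\pi_b\ge1.001(1+\lambda)^b-0.001$ *for* $0\le b\le k-1$.

*Proof.* (i): For $k=3,4,5,6$, direct evaluation gives $\delta>0.0076,\ 0.042,\ 0.055,\ 0.059$, respectively, which suffices. For $k\ge7$, we have $0.499/k\le\lambda\le0.081$. Using $(1+\lambda)\ln(1+\lambda)\ge\lambda$ and $\ln(1-\tau)\ge-1/k$, we obtain
$$k\delta\ge0.499(1+\ln 2k)-1-0.751\ge0.499\ln k-0.91\ge(\ln k)/50 .$$

(ii): By integration and the inequality $1-(1-\tau)^i\ge i\tau-\binom i2\tau^2$,
$$k\pi_b=1+\frac{b\,(1-(1-\tau)^{k-b})}{k-b}\ge1+b\tau-\frac{b(k-b-1)\tau^2}2=1+b\mu+\binom b2\tau^2 .$$
Since $\mu\le\tau e^{-(k-2)\tau/2}$, we have $\mu^2(1+\mu)^{k-3}\le\tau^2$. Taylor's theorem then gives $k\pi_b\ge(1+\mu)^b$. Finally, $(1+\mu)^b-1\ge(\mu/\lambda)((1+\lambda)^b-1)$ by convexity. □

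Put $T=2^{n-n/k}$. For a solution $\sigma$, let $\deg\sigma$ be the number of solutions at Hamming distance one from $\sigma$. A clause is *critical for $j$ at $\sigma$* if its literal on $j$ is its only literal true under $\sigma$. Exactly $n-\deg\sigma$ variables have a critical clause at $\sigma$.

Fix a solution $a$. For a clause $c$, let $c^+$ (resp., $c^-$) be the set of variables whose literal in $c$ is true (resp., false) under $a$. Let
$$\mathcal H_a=\{F\subseteq[n]\mid c^+\not\subseteq F\text{ for all clauses }c\}.$$
This family contains $\emptyset$ and is closed under taking subsets. Let $a^F$ be obtained from $a$ by flipping the variables in $F$. Then $a^F$ supports $a$ if and only if $F\in\mathcal H_a$.

**Lemma 3.** *Let $k\ge3$. For every solution $a$, there is a number $u(a)\ge0$ such that, for all $0<z\le1$,*
$$\sum_{F\in\mathcal H_a}p(a^F)\,e^{-\varepsilon\deg a^F}z^{|F|}\ \ge\ T^{-1}e^{\delta u(a)}z^{\lambda u(a)}. \tag{1}$$

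*Proof.* Choose $F\in\mathcal H_a$ with probability proportional to $\lambda^{|F|}$. Partition $[n]\setminus F$ into
$$O(F)=\{j\notin F\mid F\cup\{j\}\in\mathcal H_a\},\qquad B(F)=\{j\mid F\cup\{j\}\notin\mathcal H_a\},$$
and let $u=u(a)=\mathbb E|O(F)|$. Since $\Pr[j\in F]=\lambda\Pr[j\in O(F)]$, we have
$$\mathbb E|F|=\lambda u,\qquad \mathbb E|B(F)|=n-(1+\lambda)u .$$
Given $F\setminus\{j\}$ with $F\cup\{j\}\in\mathcal H_a$, the variable $j$ belongs to $F$ with probability $\lambda/(1+\lambda)$. The entropy of $F$, in natural units, is at least the sum over $j$ of the conditional entropies of the event $j\in F$ given $F\setminus\{j\}$. Hence
$$\operatorname{Ent}(F)\ge u\big((1+\lambda)\ln(1+\lambda)+\lambda\ln(1/\lambda)\big). \tag{2}$$

For $j\in B(F)$, let $c=c(F,j)$ be the first clause with $c^+\subseteq F\cup\{j\}$. Necessarily $j\in c^+$. Call $j$ *clean* for $F$ if $c^-\cap F=\emptyset$. In this case, $c$ is critical for $j$ at $a^F$. Let $C(F)\subseteq B(F)$ be the set of clean variables, so that $|C(F)|\le n-\deg a^F$. Let $b(F,j)=|c^-\cap O(F)|$. This is the number of all variables of $c$ in $O(F)$, because $c^+\subseteq F\cup\{j\}$.

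We claim that
$$\mathbb E|B(F)|\le\mathbb E\sum_{j\in C(F)}(1+\lambda)^{b(F,j)}. \tag{3}$$
Map a pair $(F,j)$ with $j\in B(F)$ to $(F_0,j)$, where $F_0=F\setminus c^-$ and $c=c(F,j)$. The clause $c$ still satisfies $c^+\subseteq F_0\cup\{j\}$, and no earlier clause does. Thus $c(F_0,j)=c$ and $j\in C(F_0)$. Moreover, $F\setminus F_0\subseteq c^-\cap O(F_0)$. The preimages of $(F_0,j)$ therefore have total weight at most $\lambda^{|F_0|}(1+\lambda)^{b(F_0,j)}$, which proves the claim.

For fixed times, PPZ outputs a solution $\sigma$ with probability $2^{-n+f}$, where $f$ is the number of variables that come last in one of their critical clauses at $\sigma$. Fix $F$, and condition on the event that all variables in $O(F)$ have time at most $1-\tau$. This event has probability $(1-\tau)^{|O(F)|}$. Under it, a clean variable $j$ comes last in $c(F,j)$ with probability at least $\pi_{b(F,j)}$. By Jensen's inequality,
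$$\ln p(a^F)\ge|O(F)|\ln(1-\tau)-n\ln2+\ln2\sum_{j\in C(F)}\pi_{b(F,j)}. \tag{4}$$
By Lemma 2 (ii) and (3),
$$\begin{aligned}k\,\mathbb E\sum_{j\in C(F)}\pi_{b(F,j)}&\ge1.001\,\mathbb E|B(F)|-0.001\,\mathbb E|C(F)|\\&\ge n-1.001(1+\lambda)u+0.001\,\mathbb E\deg a^F .\end{aligned}$$
Together with (2) and (4), this gives
$$\operatorname{Ent}(F)+\mathbb E\big[\ln p(a^F)-\varepsilon\deg a^F\big]\ge-\ln T+\delta u .$$
Any positive weights $w$ satisfy $\ln\sum_Fw(F)\ge\operatorname{Ent}(F)+\mathbb E\ln w(F)$, again by Jensen's inequality. Applying this to the terms of (1) completes the proof. □

*Proof of Theorems 1 and 2.* By Lemma 3 with $z=1$, the output of PPZ supports $a$ with probability at least $e^{\delta u(a)}/T$. Since $\delta>0$, this proves Theorem 1.

Next take $z=\varepsilon$ and sum (1) over all solutions $a$. If $\sigma=a^F$ with $F\in\mathcal H_a$, then flipping any one variable of $F$ in $\sigma$ gives a solution. Since $(\sigma,F)$ determines $a$, we obtain
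$$T^{-1}\sum_{a\in S(\varphi)}\varepsilon^{\lambda u(a)}\le\sum_{\sigma\in S(\varphi)}p(\sigma)e^{-\varepsilon\deg\sigma}(1+\varepsilon)^{\deg\sigma}\le1. \tag{5}$$
Let $\gamma=\lambda\ln(1/\varepsilon)/\delta$. By Lemma 2 (i) and $\lambda\le1/k$, it is bounded by an absolute constant. Run PPZ independently $\lceil\gamma T\rceil$ times. A solution $a$ is supported by none of the outputs with probability at most
$$\exp(-\gamma e^{\delta u(a)})\le\exp(-\gamma\delta u(a))=\varepsilon^{\lambda u(a)}.$$
By (5), some outcome leaves at most $T$ solutions unsupported. These solutions, together with the outputs that are solutions, form the required set, of size at most $(\gamma+2)T$. The bound on $\kappa_{\rm sol}$ follows from Lemma 1. □

For $k=2$, other cones give an exact answer. The acyclic case in the next proof is closely related to the realizability of median systems [3].

**Theorem 3.** *Every 2-CNF $\varphi$ satisfies $\kappa_{\rm sol}(\varphi)\le\kappa_{\rm sat}(\varphi)\le2^{\lfloor n/2\rfloor}$, and Example 1 attains equality.*

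*Proof.* We may assume that $\varphi$ is satisfiable. Form the digraph on the literals with arcs $\bar l\to l'$ and $\bar l'\to l$ for each binary clause $l\vee l'$. A satisfiable partial assignment makes the tail of each arc false or its head true. It therefore makes each non-singleton strong component entirely true or entirely false. These components come in complementary pairs, each involving at least two variables. Thus the members of $P_{\rm sat}(\varphi)$ have at most $2^{\lfloor n/2\rfloor}$ different restrictions to the set $X$ of their variables.

Fix such a restriction $A_0$. Substituting it gives a 2-CNF $\psi$ with an acyclic digraph. Let $K$ consist of the vectors $y$ that have the signs of $A_0$ on $X$ and make every row of $M_\psi$ positive. This is a convex cone in $R(P_{\rm sat}(\varphi))$. We show that it captures each $A\in P_{\rm sat}(\varphi)$ extending $A_0$.

Give the literals outside $X$ numbers $\rho(l)\in[2n]$ that increase along arcs. Put $v(l)=\pm3n+\rho(l)-\rho(\bar l)$, with the sign $+$ if $A$ makes $l$ true and $-$ if it makes $l$ false. Put $v(l)=0$ if $l$ is unassigned. Then $v(\bar l)=-v(l)$. Set $y_j=v(x_j)$ outside $X$, and $y_j=\pm1$ on $X$ according to $A_0$. Then $A(y)=A$. The row of a clause of $\psi$ with no false literal is positive. For a clause with a true literal $l$ and a false literal $l'$, the row has value
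$$(\rho(l)-\rho(\bar l'))+(\rho(l')-\rho(\bar l))>0 .$$
Hence $y\in K$. □

## 4 Covering satisfiable, autark and fixable assignments

In this section, we consider all partial assignments of a given kind. We first derive an upper bound from Theorem 2.

**Theorem 4.** *Let $\varphi$ be a $k$-CNF with $k\ge3$. Then $\kappa_{\rm sat}(\varphi)$, $\kappa_{\rm autark}(\varphi)$ and $\kappa_{\rm fix}(\varphi)$ are $O(n\,2^{n-n/(10k\log k)})$.*

*Proof.* Let $t=n/(10k\log k)$. For the first two numbers, it suffices by Lemma 1 to support all autark assignments with $O(n2^{n-t})$ vectors $\sigma$.

An autark assignment is supported by each of its completions. Since $3^ne^{-2n}<1$, with positive probability $\lceil2n2^{n-t}\rceil$ uniformly random vectors include a completion of every partial assignment with at least $t$ unassigned variables.

For $Y\subseteq[n]$ with $|Y|<t$, take the clauses having a variable outside $Y$, and delete their literals on $Y$. The solutions of this $k$-CNF on $[n]\setminus Y$ are the autark assignments of $\varphi$ whose unassigned set is $Y$. Theorem 2 gives at most $c_02^{n-n/k}$ vectors that, extended arbitrarily to $Y$, support them. The number of sets $Y$ is at most $(en/t)^t\le k^{5t}=2^{n/(2k)}$. This proves the first two bounds.

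If $\varphi$ is unsatisfiable, then $\kappa_{\rm fix}(\varphi)=1$. Otherwise, we delete literals to obtain an equivalent prime $k$-CNF, and apply the bound for autark assignments. □

The next theorem shows that the factor $\log k$ is essentially necessary.

**Theorem 5.** *For every $\eta>0$, there is $k_0$ such that, for all $k\ge k_0$ and $n\ge k^3$, some $k$-CNF $\varphi$ with $n$ variables satisfies*
$$\min\{\kappa_{\rm sat}(\varphi),\ \kappa_{\rm autark}(\varphi),\ \kappa_{\rm fix}(\varphi)\}\ \ge\ 2^{\,n-n/(k(\log k)^{1-\eta})}.$$

The construction uses blocks of variables in each of which one variable is left unassigned. A block costs only $O(1)$ in the exponent, while the position of its unassigned variable carries many bits. These bits select parity constraints on the remaining variables. Convexity forces the parity constraints to be solved by local rules, and we show that local rules gain very little. Section 4.1 proves this for independent random bits, and Section 4.2 replaces the bits by blocks.

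### 4.1 Local rules on a graph

Fix integers $d\ge1$ and $b\ge2$, and put $D=2d$ and $C=b^d$. Let $\Gamma=(N,E)$ be obtained from $\lceil4^db\ln C\rceil$ copies of the complete $b$-ary tree of depth $d$ by identifying corresponding leaves. The $C$ common leaves are called *terminals*. For fixed $d$, we have $|E|=O(b^{d+1}\log b)$.

A *route* is a walk $W=(e_1,\dots,e_D)$ of length $D$ from a terminal, denoted by $p(W)$, to a different terminal. A path between two leaves of one tree becomes a route by going back and forth on its last edge. For $\zeta\in\{0,1\}^N$, let $\partial\zeta\in\{0,1\}^E$ assign to each edge the sum modulo 2 of the values at its ends.

**Lemma 4.** *For each route $W$, let $f_W:\{0,1\}^D\to\{0,1\}$ be a function. Then at most $3C\,2^{|N|-C}$ vectors $\zeta$ satisfy*
$$f_W\big((\partial\zeta)_{e_1},\dots,(\partial\zeta)_{e_D}\big)=\zeta_{p(W)}\quad\text{for all routes }W=(e_1,\dots,e_D).$$

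*Proof.* Two such vectors cannot differ at all vertices of a route $W$, since they would give $f_W$ the same arguments. Comparing all of them with a fixed one, it suffices to show that a uniformly random subset of $N$ contains the vertex set of no route with probability at most $3C2^{-C}$.

Suppose that the subset contains a given set of $j\ge1$ terminals and no others. Each tree has at least $(j-1)/b$ vertex-disjoint paths joining pairs of these terminals. Indeed, take a deepest node with at least two remaining terminals below it. It has at most $b$ of them. Join two of them through this node, discard all terminals below it, and repeat. Later paths do not enter the subtree of this node.

All inner vertices of such a path lie in the random subset with probability at least $4^{-d}$, independently for all these paths in all trees. Hence none of the paths is contained in the subset with probability at most $C^{-(j-1)}$. The total probability is at most
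$$2^{-C}\sum_{j=0}^C\binom CjC^{1-j}\le3C\,2^{-C}. \qquad\square$$

### 4.2 Blocks and layers

Each edge of the hypercube $\{0,1\}^m$ avoids exactly one residue of the Hamming weight modulo 3. Deleting the vertices with a suitable residue thus leaves an induced subgraph $H_m$ with at least $m2^m/6$ edges. It contains no two-dimensional subcube, as in the classical construction in [5]. The two remaining residues are called *sides* 0 and 1, and every edge has one end on each side.

A *block* is a set of $m$ variables whose value is constrained to be a vertex of $H_m$. An edge of $H_m$ is a partial assignment to the block, and its unassigned variable is called its *direction*. A subtree of $H_m$ is *simple* if its edges have distinct directions. Encoding a tree by a closed walk shows that there are at most $2^m(m+1)^{2m}\le m^{4m}$ simple trees for $m\ge3$.

**Lemma 5.** *Suppose that $\varphi$ contains the constraint of a block, and let $K\subseteq R(P_{\rm sat}(\varphi))$ be nonempty and convex. Then the restrictions to the block of the assignments captured by $K$ are vertices and edges of one simple tree.*

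*Proof.* No vector of $K$ has two zero coordinates in the block. Thus the restrictions are vertices and edges of $H_m$. Following segments in $K$ shows that they span a connected graph. If two different edges had the same direction, then a convex combination of the corresponding vectors would have two zero coordinates in the block. Finally, every cycle of the hypercube repeats a direction. □

We next choose sets as in the designs of Nisan and Wigderson [13]. Let $q$ be a prime between $8\ln(4|E|)$ and $16\ln(4|E|)$, and put $r=q^2$ and $u=\lfloor q/4\rfloor\ge2$. Identify $[r]$ with $\mathbb F_q^2$. Let $F_e\subseteq[r]$ $(e\in E)$ be the graphs of distinct polynomials of degree at most $u$, which exist since $q^{u+1}\ge|E|$. Then $|F_e|=q$, and $|F_e\cap F_{e'}|\le u$ for $e\ne e'$.

Given maps $a_e:F_e\to\{0,1\}$ and a vector $\alpha\in\{0,1\}^r$, call $e$ *bad for $\alpha$* if $a_e(t)=\alpha_t$ holds for at most $u$ elements $t\in F_e$. For random maps, these events are independent over $e$, and each has probability at most $\exp(-q/8)\le1/(4|E|)$. Thus $r$ or more edges are bad for a given $\alpha$ with probability at most $4^{-r}$. We fix maps $a_e$ such that *every $\alpha$ has fewer than $r$ bad edges*.

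A *layer* consists of $r$ blocks of the same size $m$, together with *label functions* $\beta_e:V(H_m)^{F_e}\to\{0,1\}$ for $e\in E$. A *box* is a choice of one edge of $H_m$ in each block. The *$e$-corner* of a box consists of the ends on side $a_e(t)$ of its edges in the blocks $t\in F_e$. Its *$e$-label* is the value of $\beta_e$ at this corner.

Suppose that a simple tree is given for each block. We call $X\in[m]^r$ *admissible* if the $t$th tree has an edge of direction $X_t$ for every $t$. In this case $X$ determines a box, and we write $\beta_e(X)$ for its $e$-label. This label depends only on the restriction $X_{F_e}$.

For a finite set $\Sigma$ and a function $\Phi:(\{0,1\}\times\Sigma)^E\to[0,1]$, let
$$\operatorname{val}(\Phi)=\max_{s_e:\{0,1\}\to\Sigma}\ \mathbb E_\ell\,\Phi\big((\ell_e,s_e(\ell_e))_{e\in E}\big),$$
where $\ell\in\{0,1\}^E$ is uniform. The next lemma says that, up to a factor $4^r$, seeing $X_{F_e}$ is no more useful than seeing an independent random label. Its proof estimates best responses by sampling, an idea used for dense optimization problems in [1].

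**Lemma 6.** *Let $L\ge\max\{|E|,r,100\}$ be an integer, $m=L^{17}$ and $|\Sigma|\le2^L$, and fix $\Phi$. Choose the label functions independently and uniformly at random. With probability at least $1-4^{-L}$, all simple trees and all functions $s_e:[m]^{F_e}\to\Sigma$ satisfy*
$$m^{-r}\sum_{X\ \mathrm{admissible}}\Phi\big((\beta_e(X),s_e(X_{F_e}))_{e\in E}\big)\le4^r\Big(\operatorname{val}(\Phi)+\frac1L\Big). \tag{6}$$

*Proof.* Root each tree at its lexicographically first vertex. For $\alpha\in\{0,1\}^r$, let $\chi_t(i)=1$ if the $t$th tree has an edge of direction $i$ whose end farther from the root is on side $\alpha_t$. Let $\chi_t(i)=0$ otherwise, and put $\chi(X)=\prod_t\chi_t(X_t)$. For $J\subseteq E$, define
$$\Lambda_J=\max\ \mathbb E_{X,\ell}\big[\chi(X)\,\Phi((w_e)_{e\in E})\big],\qquad w_e=\begin{cases}(\ell_e,\ s_e(X_{F_e},\ell_e))&\text{if }e\in J,\\ (\beta_e(X),\ s_e(X_{F_e}))&\text{if }e\notin J.\end{cases}$$
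Here $X$ and $\ell$ are uniform, the maximum is over all functions $s_e$ of the indicated arguments, and the integrand is $0$ when $\chi(X)=0$.

The left side of (6) is at most the sum of $\Lambda_\emptyset$ over the $2^r$ vectors $\alpha$. If $J_0$ is the set of edges bad for $\alpha$, then $\Lambda_\emptyset\le2^{|J_0|}\Lambda_{J_0}\le2^r\Lambda_{J_0}$. By fixing $X$, we also have $\Lambda_E\le\operatorname{val}(\Phi)$. It therefore suffices to show that, with probability at least $1-4^{-L}$,
$$\Lambda_J\le\Lambda_{J\cup\{e\}}+2L^{-3} \tag{7}$$
holds for all trees, all $\alpha$ and $J$, and all $e\notin J$ that are not bad for $\alpha$.

Take optimal functions for $\Lambda_J$, and write $X=(\xi,\omega)$ with $\xi=X_{F_e}$. For $i\in\{0,1\}$ and $s\in\Sigma$, let $\Psi(\xi,\omega,i,s)$ be $\chi(X)\,\mathbb E_\ell\Phi$ with $w_e$ replaced by $(i,s)$. Put $g_i(\xi)=\max_s\mathbb E_\omega\Psi(\xi,\omega,i,s)$. We have $\Lambda_J\le\mathbb E_\xi\, g_{\beta_e(\xi)}(\xi)$ and $\Lambda_{J\cup\{e\}}\ge\mathbb E_\xi(g_0+g_1)/2$. Hence
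$$\Lambda_J-\Lambda_{J\cup\{e\}}\le\mathbb E_\xi\Big[(-1)^{\beta_e(\xi)}\,\frac{g_0(\xi)-g_1(\xi)}2\Big]. \tag{8}$$

Define $\tilde g_i$ by replacing $\mathbb E_\omega$ with the average over $h=L^7$ independent samples of $\omega$. By Hoeffding's maximal inequality, the expectation of $|g_i(\xi)-\tilde g_i(\xi)|$ is at most $\sqrt{\ln(2|\Sigma|)/(2h)}\le L^{-3}$. For some choice of the samples, the right side of (8) is thus at most
$$L^{-3}+\mathbb E_\xi\big[(-1)^{\beta_e(\xi)}g(\xi)\big],\qquad\text{where } g=(\tilde g_0-\tilde g_1)/2 .$$

For fixed trees, $\alpha$, $J$ and $e$, the function $g$ is determined by the following data for each sample $\omega$:

- the bit $\prod_{t\notin F_e}\chi_t(\omega_t)$;
- for each $e'\ne e$, a table indexed by $\xi_{F_e\cap F_{e'}}$, which gives $w_{e'}$ if $e'\notin J$, and the two values of $s_{e'}$ if $e'\in J$.

Each table has at most $m^u$ entries of at most $2L$ bits. Allowing arbitrary data gives a family of at most $2^{2L^9m^u}$ functions $g$ that *does not depend on the label functions*. Its members satisfy $|g|\le1$, and vanish unless $\chi_t(\xi_t)=1$ for all $t\in F_e$.

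Fix a member $g$. Grouping the values of $\xi$ by their $e$-corner $v$, we can write
$$\mathbb E_\xi\big[(-1)^{\beta_e(\xi)}g(\xi)\big]=\sum_v(-1)^{\beta_e(v)}\gamma_v,\qquad\sum_v|\gamma_v|\le1 .$$
Different edges of a rooted tree have different ends farther from the root. On the support of $g$, the corner $v$ therefore determines $\xi_t$ whenever $a_e(t)=\alpha_t$. Since $e$ is not bad, $|\gamma_v|\le m^{-u-1}$, and so $\sum_v\gamma_v^2\le m^{-u-1}$. By Hoeffding's inequality, the sum exceeds $L^{-3}$ with probability at most
$$\exp(-L^{-6}m^{u+1}/2)=\exp(-L^{11}m^u/2).$$
There are at most $m^{4mr}2^r2^{|E|}|E|\le2^{L^9m^u}$ choices of the trees, $\alpha$, $J$ and $e$. Hence (7) fails with probability at most $2^{3L^9m^u}\exp(-L^{11}m^u/2)\le4^{-L}$. □

### 4.3 Proof of Theorem 5

Fix $d$ with $d/(d+2)>1-\eta$. For large $k$, let $b=\lfloor(\log k)^{1/(d+2)}\rfloor$, and take $\Gamma$, $r$, $F_e$ and $a_e$ as above. Constants below may depend on $d$. Define
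$$L_1=4^{D|E|},\qquad L_{j+1}=L_j^{40r},\qquad m_j=L_j^{17}.$$
Since $r=O(\log^2b)$, we have $\log m_D=O(b^{d+1}(\log b)^{4d})=o(\log k)$. Thus $r\sum_{j=1}^Dm_j\le k/3$ for large $k$.

We construct a CNF $\varphi_0$. It has $D$ layers, the $j$th of which has blocks of size $m_j$ and random label functions $\beta^j_e$. It also has a separate set $U_p$ of $\lfloor k/3\rfloor$ variables for each terminal $p$, whose parity is denoted by $z_p$. Besides the block constraints, each route $(e_1,\dots,e_D)$ from $p$ to $p'$ gives the following constraint.

> If, for every $j$ and $t\in F_{e_j}$, the value of block $t$ of layer $j$ is on side $a_{e_j}(t)$, then $z_p+z_{p'}\equiv\sum_j\beta^j_{e_j}(v^j)\pmod 2$, where $v^j$ is the tuple of these values in layer $j$.

Each constraint involves at most $k$ variables, so $\varphi_0$ can be written as a $k$-CNF. Its number $n_0$ of variables satisfies $Ck/4\le n_0\le k\log k$.

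A *candidate* is a partial assignment that consists of a box in each layer and values for all the sets $U_p$. Let $\mathcal A$ be the set of candidates for which some $\zeta\in\{0,1\}^N$ satisfies the following two conditions:

- $\zeta_p=z_p$ for all terminals $p$;
- in every layer, the vector of labels of the box equals $\partial\zeta$.

Then $\mathcal A\subseteq P_{\rm sat}(\varphi_0)$. Indeed, if a completion satisfies the premise of a route constraint, then each $v^j$ is the $e_j$-corner of the $j$th box. The labels along the route then sum to $\zeta_p+\zeta_{p'}$ modulo 2.

Since $\Gamma$ is connected, different vectors $\zeta$ with the same terminal values have different $\partial\zeta$. A fixed candidate thus belongs to $\mathcal A$ with probability $\theta=2^{|N|-C-D|E|}$. The fraction of candidates in $\mathcal A$ lies in $[0,1]$ and has mean $\theta$. Hence it is at least $\theta/2$ with probability at least $\theta/2$, and in that case
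$$|\mathcal A|\ge\frac\theta2\,6^{-rD}\,2^{n_0}\prod_jm_j^r. \tag{9}$$

To bound the number of members of $\mathcal A$ captured by one convex set, we define games $G_0,\dots,G_D$ for each choice of simple trees in all blocks. The players are the routes.

- The inputs of $G_j$ are independent uniform vectors $X^i\in[m_i]^r$ for $i\le j$, and $\ell^i\in\{0,1\}^E$ for $j<i\le D$.
- Player $W=(e_1,\dots,e_D)$ sees $X^i_{F_{e_i}}$ for $i\le j$ and $\ell^i_{e_i}$ for $i>j$, and answers one bit.
- The players win if all $X^i$ are admissible and, writing $\ell^i=(\beta^i_e(X^i))_{e\in E}$ for $i\le j$, there is $\zeta$ such that $\ell^1=\dots=\ell^D=\partial\zeta$ and each $W$ answers $\zeta_{p(W)}$.

Let $\nu_j$ be the maximum winning probability of $G_j$ over deterministic strategies. Lemma 4 gives $\nu_0\le3C\theta$.

We compare $G_j$ with $G_{j-1}$. Let $\Sigma$ be the set of tables that specify an answer of every player for every possible view of the layers other than $j$. There are at most $2|E|^D$ players, so
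$$\log|\Sigma|\le2|E|^D\,2^D\prod_{i<j}m_i^r\le L_j .$$
Let $\Phi((\ell_e,s_e)_{e\in E})$ be the winning probability in $G_{j-1}$ given $\ell^j=\ell$, when each player whose $j$th edge is $e$ answers according to the table $s_e$. Then $\operatorname{val}(\Phi)=\nu_{j-1}$, and $\nu_j$ is the maximum over the functions $s_e$ of the left side of (6) for layer $j$.

The function $\Phi$ depends only on the label functions and trees of the layers $i<j$. There are at most $\prod_{i<j}m_i^{4m_ir}\le2^{L_j}$ choices of these trees. Conditioning on those label functions and applying Lemma 6, we see that, with probability at least $1-2^{-L_j}$,
$$\nu_j\le4^r(\nu_{j-1}+1/L_j)\quad\text{for all choices of trees}.$$
We have $\sum_j2^{-L_j}\le\sum_j1/L_j\le2/L_1<\theta/2$. We can therefore fix label functions for which (9) holds and
$$\nu_D\le4^{rD}\cdot4C\theta\quad\text{for all choices of trees}. \tag{10}$$

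Now let $K\subseteq R(P_{\rm sat}(\varphi_0))$ be nonempty and convex, and take the trees given by Lemma 5. Each member of $\mathcal A$ captured by $K$ has admissible direction vectors $X^1,\dots,X^D$, which determine its boxes.

We claim that two captured members agree on $U_{p(W)}$ whenever they give a player $W$ the same view in $G_D$. They have the same edges in all blocks seen by $W$, and so does every convex combination of the corresponding vectors. If they differed on $U_{p(W)}$, some such combination would leave a variable of $U_{p(W)}$ unassigned. It would then have a completion that satisfies the premise of the constraint of $W$ and violates its conclusion. This contradicts $K\subseteq R(P_{\rm sat}(\varphi_0))$, and proves the claim.

By the claim, different captured members have different direction vectors. Moreover, on captured members, $z_{p(W)}$ is a function of the view of $W$. These functions, extended arbitrarily, form a strategy for $G_D$ that wins on the direction vectors of every captured member. Hence $K$ captures at most $\nu_D\prod_jm_j^r$ members of $\mathcal A$. By (9) and (10), this is a fraction at most
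$$8C\cdot24^{rD}\,2^{-n_0}=2^{-n_0+\Delta},\qquad\text{where }\Delta=O((\log\log k)^2).$$

For $n\ge k^3$, let $\varphi_1$ consist of $\lfloor n/n_0\rfloor$ disjoint copies of $\varphi_0$, with the remaining variables unconstrained. Consider the partial assignments that restrict to a member of $\mathcal A$ in each copy and leave the remaining variables unassigned. A convex subset of $R(P_{\rm sat}(\varphi_1))$ projects to a convex subset of $R(P_{\rm sat}(\varphi_0))$ in each copy. It thus captures a fraction at most $2^{(-n_0+\Delta)\lfloor n/n_0\rfloor}$ of these assignments. Therefore
$$n-\log\kappa_{\rm sat}(\varphi_1)\le n_0+\frac{\Delta n}{n_0}=O\left(\frac{n(\log\log k)^2}{k(\log k)^{d/(d+2)}}\right). \tag{11}$$

Finally, carry out this construction for $(n-1,k-1)$, and delete literals to make $\varphi_1$ prime. Add the literal $\bar x_0$ of a new variable to every clause, and call the resulting $k$-CNF $\varphi$. It is again prime, so $P_{\rm fix}(\varphi)=P_{\rm autark}(\varphi)$. Since $x_0$ occurs in every clause, a partial assignment with $x_0=1$ is autark for $\varphi$ if and only if it is satisfiable for $\varphi$. This holds if and only if its restriction to the other variables is in $P_{\rm sat}(\varphi_1)$.

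Intersecting convex sets with $\{y\mid y_0>0\}$ and deleting the coordinate $y_0$, we see that each of $\kappa_{\rm sat}(\varphi)$, $\kappa_{\rm autark}(\varphi)$ and $\kappa_{\rm fix}(\varphi)$ is at least $\kappa_{\rm sat}(\varphi_1)$. Since $d/(d+2)>1-\eta$, the theorem follows from (11). □

We remark that Theorems 4 and 5 determine the exponent of $\log k$ in the saving. They do not decide whether the saving is of order exactly $n/(k\log k)$.
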